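# The Price of Convexity in Doubly Robust Proximal Learning of Individualized Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust proximal learning estimates an individualized treatment regime under unmeasured confounding by minimizing a hinge loss weighted by two estimated bridge functions. Its published regret bound involves their $L^2$ errors, $\epsilon_h$ and $\epsilon_q$, to leading order only through the product. We give a counterexample to this bound and study how much double robustness any convex loss can retain. We consider bounded outcomes and bridges, and distributions for which a linear decision function of norm at most $R$ minimizes the hinge risk with the true bridges. The convex losses are ridge-penalized and may be arbitrary, except that covariates enter only through the decision function and the estimated bridge values. In large samples, the best such loss has worst-case regret of order $\min(1,\epsilon_h\sqrt R)$, even when the treatment bridge is known exactly. If the treatment bridge is nonnegative and $\epsilon_q\le\epsilon_h$, the order becomes $\min(\epsilon_q,\epsilon_h\sqrt{\epsilon_qR})$. Without convexity it is $\epsilon_h\epsilon_q$. For fixed $R$ and a nonnegative treatment bridge, root-$n$ regret thus requires a common bridge rate of $n^{-1/2}$ for the hinge learner, $n^{-1/3}$ for the best convex loss, and $n^{-1/4}$ for the best learner. All three rates suffice.

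## 1 Introduction

An individualized treatment regime (ITR) assigns treatment according to observed characteristics. A widely used way to learn one from observational data has two steps. The first turns value maximization into classification with doubly robust weights (Dudík et al., 2011; Zhang et al., 2012), to protect against errors in nuisance functions. The second replaces the 0–1 loss by a convex surrogate (Zhao et al., 2012, 2019), to make the computation feasible.

Qi, Miao and Zhang (2024), hereafter QMZ, extended this approach to unmeasured confounding through proximal causal inference (Miao et al., 2018; Cui et al., 2024). Their nuisance functions are an outcome bridge $h_0$ and a treatment bridge $q_0$. The latter acts as an inverse propensity score but can be negative. Their Theorem 5.1 bounds the regret by an approximation error under the true weights, a sampling error, and the product of the two bridge errors. Later work has enlarged the class of regimes (Shen and Cui, 2023) and of treatments (Long and Zhang, 2026).

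Each of the two steps has its own theory. Product bounds hold for policy learning without a surrogate (Athey and Wager, 2021; Foster and Syrgkanis, 2023). For average effects, the product is optimal when only the sizes of the nuisance errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Bennett and Kallus (2020) and Kitagawa et al. (2021) study the efficiency and consistency of surrogate policy learning. Long and Servedio (2010), Ben-David et al. (2012) and Diakonikolas et al. (2019) prove lower bounds for convex classification under label noise. Those bounds do not settle the present question, because here the analyst constructs the labels and weights and is free to redesign them. To our knowledge, the best dependence on nuisance errors that a convex surrogate can achieve has not been determined.

In this paper, we study this dependence for linear decision functions with bounded outcomes and bridges. The lower bounds use only distributions on which the hinge learner would be consistent with the true bridges. There are three contributions.

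First, we show that the worst-case regret of the QMZ learner is of first order in each bridge error, and we give one fixed distribution on which their bound fails.

Second, and mainly, we prove a lower bound for all ridge-penalized convex losses that use the covariates only through the decision function and the bridge values. It shows that the negative part of $q_0$ costs as much as an error in estimating $q_0$. A hinge loss with thresholded bridges attains the bound when the sign of $q_0$ is unrestricted, and also when $\epsilon_q\le\epsilon_h$.

Third, we show that a nonconvex learner attains the optimal product rate. If the treatment bridge is accurate in the sup-norm, one pass of stochastic gradient descent also has a product bound.

Section 2 sets up the problem. Sections 3, 4 and 5 treat the hinge learner, all convex surrogates, and unrestricted learners. Section 6 discusses what remains open. Proofs are in the Supplementary Material.

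## 2 Doubly Robust Proximal Learning

### 2.1 Basic Assumptions

We observe $n$ independent copies of $(L,W,Z,A,Y)$. Here $L$ is a covariate vector, $W$ and $Z$ are proxies of an unmeasured confounder $U$, and $A\in\{-1,1\}$ is the treatment. Write $u^\pm=\max(\pm u,0)$, $\operatorname{sign}(0)=1$ and $\operatorname{clip}(u)=\max\{-1,\min(u,1)\}$. We abbreviate $h(W,a,L)$ by $h_a$ and $q(Z,a,L)$ by $q_a$.

**Assumption 1 (Proximal model).** For $a=\pm1$:

(a) $Y=Y(A)$, $\Pr(A=a\mid U,L)>0$, and $(Z,A)\perp (Y(a),W)\mid (U,L)$.

(b) Under the conditional law given $(A,L)$, each of $W$ and $Z$ is complete for $U$ and for the other proxy.

(c) There are functions $h_0,q_0$ with $\mathbb E(Y-h_{0,a}\mid Z,A=a,L)=0$ and $\mathbb E\{\mathbb I(A=a)q_{0,a}\mid W,L\}=1$.

This is the model of QMZ. It implies (Cui et al., 2024, proof of Theorem 2.2) that

$$\mathbb E\{\mathbb I(A=a)q_{0,a}\mid U,L\}=1.\tag{1}$$

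The estimates $\hat h,\hat q$ are treated as fixed, as when they come from a separate sample. Let $B\ge 8$, $R\ge3$, $\epsilon_h,\epsilon_q\in[0,1]$ and $\kappa\in[0,B]$.

**Assumption 2 (Bounds).** $|Y(a)|\le1$, and $h_0,q_0,\hat h,\hat q$ are bounded by $B$. For $a=\pm1$,

$$\|\hat h_a-h_{0,a}\|_2\le\epsilon_h,\qquad \|\hat q_a-q_{0,a}\|_2\le\epsilon_q,\qquad \mathbb E(q_{0,a}^-)\le\kappa.$$

Thus $\kappa=0$ means that $q_0$ is nonnegative, and $\kappa=B$ leaves its sign unrestricted. Put

$$\theta=\min(1,\epsilon_q+\kappa).$$

Decision functions are $r=\beta^\top X$, where $X$ is a subvector of $L$ of dimension at least two and $\|X\|\le1$. With $\tau(L)=\mathbb E\{Y(1)-Y(-1)\mid L\}$, the regret of an ITR $d$ relative to the best ITR based on $L$ is

$$\operatorname{Reg}(d)=\mathbb E\left[|\tau(L)|\,\mathbb I\{d(L)\ne\operatorname{sign}\tau(L)\}\right].$$

We write $\operatorname{Reg}(\beta)$ when $d=\operatorname{sign}(\beta^\top X)$. The symbol $\lesssim$ hides constants depending only on $B$, and $C_0$ is a sufficiently large absolute constant.

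### 2.2 The Hinge Learner and Its Approximation Error

The doubly robust weights are $C_a(h,q)=h_a+\mathbb I(A=a)q_a(Y-h_a)$. By (1) and Assumption 1,

$$\mathbb E\{C_a(h,q)\mid L\}=\mathbb E\{Y(a)\mid L\}-\mathbb E\{\mathbb I(A=a)(h_a-h_{0,a})(q_a-q_{0,a})\mid L\}.\tag{2}$$

Let $\phi(u)=(1-u)^+$ and $\hat C_a=C_a(\hat h,\hat q)$, and let $\mathbb P_n$ denote the sample average. The *hinge learner* of QMZ minimizes

$$\mathbb P_n\sum_a|\hat C_a|\,\phi\{a\operatorname{sign}(\hat C_a)\beta^\top X\}+\rho\|\beta\|^2,\qquad\rho>0.\tag{3}$$

For $\sigma=\pm1$, let $N_\sigma(L)=\sum_a\mathbb E[\{\sigma aC_a(h_0,q_0)\}^-\mid L]$. This is the total true weight opposing decision $\sigma$, and $\tau=N_{-1}-N_1$. The conditional hinge risk with true weights is $N_{-1}\phi(r)+N_1\phi(-r)$. Subtracting its pointwise minimum gives the excess hinge risk

$$\mathcal E(\beta)=\mathbb E\{|\tau|-\tau\operatorname{clip}(r)\}+\mathbb E\{N_{\operatorname{sign}(r)}(|r|-1)^+\}.\tag{4}$$

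The first term is at least $\operatorname{Reg}(\beta)$. The approximation error of QMZ is $\mathbb A(\rho)=\inf_\beta\{\mathcal E(\beta)+\rho\|\beta\|^2\}$. When the bridge errors decay polynomially and observing $U$ would not improve the optimal value, their Theorem 5.1 asserts that

$$\operatorname{Reg}(\hat\beta)=O_P\{\mathbb A(\rho)+\rho^{-1/2}(n^{-1/2}+\epsilon_h\epsilon_q)\}.\tag{5}$$

Let $\mathcal E_R=\min_{\|\beta\|\le R}\mathcal E(\beta)$, so that $\mathbb A(\rho)\le\mathcal E_R+\rho R^2$. Let $\mathcal P=\mathcal P(R,\epsilon_h,\epsilon_q,\kappa)$ be the set of instances $(P,\hat h,\hat q)$ that satisfy Assumptions 1–2 and have $\mathcal E_R=0$. Our worst-case lower bounds are over $\mathcal P$. Our upper bounds allow any value of $\mathcal E_R$.

## 3 Regret of the Hinge Learner

**Theorem 3.1.** (a) Under Assumptions 1–2, the hinge learner with $\rho=1/(R\sqrt n)$ satisfies

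$$\mathbb E\operatorname{Reg}(\hat\beta)\lesssim\mathcal E_R+R/\sqrt n+\min\{1,R(\epsilon_h+\epsilon_q)\}.$$

(b) There is an instance in $\mathcal P$ such that, for $n\ge C_0$, with probability at least $1/2$,

$$\operatorname{Reg}(\hat\beta)\gtrsim\min\{1,R(\epsilon_h+\epsilon_q)\}\quad\text{for all }\rho>0.$$

The instance in (b) changes with the bridge errors. The next result shows that (5) fails even if its constant may depend on the distribution.

**Proposition 3.1.** Let $L$ be uniform on $[-1,1]$, let $A$ be an independent fair sign, and let $U,W,Z$ be constant. Let $Y(-1)=0$, and let $Y(1)$ equal $1$ for $L\ge0$ and $-1/3$ for $L<0$. Fix $\alpha\in(0,2/5)$, and take $\hat q=q_0$, $\hat h_1=h_{0,1}$ and $\hat h_{-1}=n^{-\alpha}$. Use the decision functions $bL+c$ with penalty $n^{-3/5}(b^2+c^2)$.

Then the right side of (5) is $O_P(n^{-1/5})$. The hinge learner, with or without averaging over a fixed number of cross-fitting folds, satisfies

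$$n^{\alpha/2}\operatorname{Reg}\to1/12\quad\text{in probability}.$$

This example meets the assumptions of QMZ's Theorem 5.1. We read their entropy condition as a condition on norm balls, which is how their proof uses it and how it applies to their linear classes. For $\alpha=1/3$, one bridge is exact and the other converges faster than $n^{-1/4}$, yet the regret has order $n^{-1/6}$.

**Remark 1.** The proof in QMZ takes the weights to be positive. This loses generality, because (2) has no analogue for $|\hat C_a|$. In (4), the first term is doubly robust and the second is not. A product bound does hold if $N_1$ and $N_{-1}$ are bounded away from zero, with a constant depending on that bound, by Lemma S1 with $e=0$.

## 4 Regret of Convex Surrogate Learners

### 4.1 A Lower Bound for All Convex Losses

One might try to repair (3) by changing the loss or the weights. Let

$$T=(A,Y,W,Z,\hat h_1,\hat h_{-1},\hat q_1,\hat q_{-1}).$$

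A *convex surrogate learner* minimizes

$$\mathbb P_n\,\ell(\beta^\top X;T)+\rho\|\beta\|^2,\tag{6}$$

where $\ell(\cdot\,;t):\mathbb R\to\mathbb R$ is convex for each $t$. The loss is fixed before the data are seen and may depend on $n,R,\epsilon_h,\epsilon_q,\kappa$ and $B$. The penalty $\rho>0$ may be chosen from the data.

This covers hinge, smoothed hinge, logistic and exponential losses with any weights computed from $T$. It also covers least squares on pseudo-outcomes and linear correction terms. We require no monotonicity, smoothness or boundedness of $\ell$.

**Theorem 4.1.** Suppose $\theta>0$. There is an instance in $\mathcal P$, with $|\hat q-q_0|\le\epsilon_q$ almost surely, that has the following property. For every $n\ge C_0R^2/\theta^2$ and every loss $\ell$ in (6), with probability at least $1/4$,

$$\operatorname{Reg}(\hat\beta)\ge10^{-3}\min\left(\theta,\ \epsilon_h\sqrt{\theta R}\right)\quad\text{for all }\rho>0.$$

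The instance does not depend on the loss. If the sign of $q_0$ is unrestricted, then $\theta=1$, and the bound is of first order in $\epsilon_h$ even when $\hat q=q_0$.

The proof rests on the following dilemma. For a subject who did not receive treatment $a$, the loss must rely on $\hat h_a$ in place of $Y(a)$. If the loss has curvature for such subjects, then a few with an inaccurate $\hat h_a$, far from the decision boundary, have leverage $R$. If it has none, the curvature must come from subjects who did receive $a$. Curvature is a nonnegative weight, so it can imitate $q_0$ only up to an error of order $\theta$.

**Remark 2.** Least squares on $\hat C_1-\hat C_{-1}$ has a doubly robust risk, up to an additive constant. So does (3) after both weights are shifted to be positive. These losses have different approximation errors from (3), and Theorem 4.1 shows that they pay for this on $\mathcal P$.

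### 4.2 Attaining the Bound via Thresholded Bridges

Let $S_\lambda(u)=\operatorname{sign}(u)(|u|-\lambda)^+$ be soft thresholding. We run (3) with $\rho=1/(R\sqrt n)$, after replacing $(\hat h,\hat q)$ by one of three pairs:

1. $(S_\lambda\hat h,\,0)$ with $\lambda=\epsilon_h\sqrt R$;
2. $(0,\,\hat q^+)$;
3. $(S_\lambda\hat h,\,\hat q^+)$ with $\lambda=(\epsilon_h+\epsilon_q)\sqrt{R/\theta}$, when $\epsilon_h,\theta>0$.

**Theorem 4.2.** Under Assumptions 1–2, these convex surrogate learners satisfy $\mathbb E\operatorname{Reg}(\hat\beta)\lesssim\mathcal E_R+R/\sqrt n+\Gamma$, where respectively

$$\Gamma=\epsilon_h\sqrt R,\qquad\Gamma=\theta,\qquad\Gamma=(\epsilon_h+\epsilon_q)\sqrt{\theta R}.$$

The best of the three matches Theorem 4.1 if $\epsilon_q\le\epsilon_h$ or if $\theta=1$. When $\theta=1$, the first learner is already rate-optimal among convex surrogate learners, although it discards $\hat q$.

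## 5 Regret Without Convexity

We first record the unrestricted benchmark. The upper bound uses a ramp-type loss, as in Zhou et al. (2017). The lower bound adapts the random-sign argument of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

**Proposition 5.1.** Under Assumptions 1–2, a maximizer of $\mathbb P_n\{(\hat C_1-\hat C_{-1})\operatorname{clip}(\beta^\top X)\}$ over $\|\beta\|\le R$ satisfies

$$\mathbb E\operatorname{Reg}(\hat\beta)\lesssim\mathcal E_R+R/\sqrt n+\epsilon_h\epsilon_q.$$

For every $n$, every learner that uses only the sample and $(\hat h,\hat q)$ has expected regret at least $\epsilon_h\epsilon_q/32$ on some instance in $\mathcal P$.

This maximizer may be hard to compute. However, stochastic gradient descent needs only the *expected* loss to be nearly convex, an idea used for label noise by Natarajan et al. (2013). Define

$$G_\sigma(h)=\sum_a\left[(1+\epsilon_q)(\sigma ah_a)^-+\mathbb I(A=a)\hat q_a\{(\sigma aY)^--(\sigma ah_a)^-\}\right].$$

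These weights take negative parts before augmentation, and may themselves be negative. Start at $\beta_1=0$. From observation $i$, compute

$$g_i=\{G_1(\hat h)\,\mathbb I(\beta_i^\top X_i>-1)-G_{-1}(\hat h)\,\mathbb I(\beta_i^\top X_i<1)\}X_i.$$

Let $\beta_{i+1}$ be the projection of $\beta_i-Rg_i/\sqrt n$ onto the ball of radius $R$, and return $\bar\beta=n^{-1}\sum_{i=1}^n\beta_i$.

**Proposition 5.2.** Under Assumptions 1–2, if $|\hat q-q_0|\le\epsilon_q$ almost surely, then

$$\mathbb E\operatorname{Reg}(\bar\beta)\lesssim\mathcal E_R+R(n^{-1/2}+\epsilon_h\epsilon_q).$$

This applies to the instance of Theorem 4.1. In particular, when $\hat q=q_0$, a linear-time learner is consistent on an instance that defeats every convex surrogate learner.

Table 1 summarizes the results.

**Table 1.** Order of the worst-case regret over $\mathcal P$ as $n\to\infty$.

| Learner | Unrestricted sign ($\kappa=B$) | $q_0\ge0$ and $\epsilon_q\le\epsilon_h$ |
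|---|---|---|
| Hinge learner, best $\rho$ | $\min\{1,R(\epsilon_h+\epsilon_q)\}$ | $\min(1,R\epsilon_h)$ |
| Best convex surrogate learner | $\min(1,\epsilon_h\sqrt R)$ | $\min(\epsilon_q,\epsilon_h\sqrt{\epsilon_qR})$ |
| Best learner | $\epsilon_h\epsilon_q$ | $\epsilon_h\epsilon_q$ |

**Corollary 5.1.** Fix $R$ and $B$, and let $\kappa=0$ and $\epsilon_h=\epsilon_q=n^{-\alpha}$ with $\alpha>0$. Worst-case expected regret $O(n^{-1/2})$ over $\mathcal P$ is attainable

- by the hinge learner if and only if $\alpha\ge1/2$;
- by a convex surrogate learner if and only if $\alpha\ge1/3$;
- by some learner if and only if $\alpha\ge1/4$.

For $\kappa=B$, the three thresholds are $1/2$, $1/2$ and $1/4$.

This follows by substitution in Theorems 3.1, 4.1 and 4.2 and Proposition 5.1. The sample size condition of Theorem 4.1 eventually holds whenever $\alpha<1/2$.

## 6 Discussions

For linear ITRs, doubly robust weights and a convex surrogate do not combine to give a product bound relative to the hinge approximation error. With equal bridge errors $\epsilon$ and fixed $R$, the best convex loss has worst-case regret of order $\epsilon^{3/2}$ when $q_0\ge0$. It has order $\epsilon$ when $q_0$ may be negative, a possibility that does not arise with inverse propensity scores.

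The lower bounds allow any bridge estimates with the stated errors, as QMZ's assumptions do. They do not describe a particular bridge estimator. Theorem 4.1 does not cover losses that depend directly on $L$ or are themselves fitted to the sample.

Two further questions remain open. Our convex bounds need not match when $\epsilon_q$ is much larger than $\epsilon_h$ and $\theta$ is small. We also do not know whether a polynomial-time learner attains a product bound when both errors are controlled only in $L^2$.

## Supplementary Material: Technical Proofs

We use the following result of Shalev-Shwartz and Ben-David (2014, Corollary 13.8). Suppose a loss is convex and $G$-Lipschitz in $\beta$, with risk $H$. Then the minimizer of the empirical risk plus $\rho\|\beta\|^2$ satisfies, for every $\beta$,

$$\mathbb EH(\hat\beta)\le H(\beta)+\rho\|\beta\|^2+2G^2/(\rho n).\tag{7}$$

Throughout, $\beta^\circ$ attains $\mathcal E_R$.

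### S1 Two Lemmas

**Lemma S1.** Let $\tilde h,\tilde q$ be fixed functions bounded by $B$, and define $\tilde N_\sigma$ as $N_\sigma$ with weights $C_a(\tilde h,\tilde q)$. Suppose that $\tilde N_\sigma\le KN_\sigma+e(L)$ for $\sigma=\pm1$, where $K\ge1$ and $e\ge0$. Put $b=\sum_a\mathbb E|(\tilde h_a-h_{0,a})(\tilde q_a-q_{0,a})|$. Then (3), run with $(\tilde h,\tilde q)$ and $\rho=1/(R\sqrt n)$, satisfies

$$\mathbb E\operatorname{Reg}(\hat\beta)\lesssim K\mathcal E_R+R/\sqrt n+b+R\,\mathbb Ee(L).$$

*Proof.* Let $\tilde\tau=\tilde N_{-1}-\tilde N_1$. By (2), $\mathbb E|\tilde\tau-\tau|\le b$. Formula (4) also holds for the excess risk $\tilde{\mathcal E}$ under the new weights, and its first term changes by at most $2b$. Since $|\beta^{\circ\top}X|\le R$,

$$\operatorname{Reg}(\hat\beta)\le\tilde{\mathcal E}(\hat\beta)+2b,\qquad\tilde{\mathcal E}(\beta^\circ)\le K\mathcal E_R+2b+R\,\mathbb Ee(L).$$

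Apply (7) with $\beta=\beta^\circ$. ∎

**Lemma S2.** Fix $\sigma$ and $a$. Put

$$y=\sigma aY(a),\quad h=\sigma ah_{0,a},\quad C=\sigma aC_a(h_0,q_0),\quad\pi=\Pr(A=a\mid U,L),\quad D=y-(1-\pi)h.$$

Then $1-\pi\ge1/B$ and $\mathbb E(y^-+h^-+D^-\mid L)\le2B\,\mathbb E(C^-\mid L)$.

*Proof.* The first claim is (1) for treatment $-a$, together with $|q_0|\le B$. Given $\mathcal F=(U,L,W,Y(a))$, the pair $(Z,A)$ has its conditional law given $(U,L)$. Hence

$$\mathbb E\{\mathbb I(A\ne a)C^-\mid\mathcal F\}=(1-\pi)h^-,\qquad\mathbb E\{\mathbb I(A=a)C\mid\mathcal F\}=\pi h+(y-h)=D.$$

Jensen's inequality gives $\mathbb E(C^-\mid\mathcal F)\ge h^-/B+D^-$. Finally, $y^-\le h^-+D^-$. ∎

### S2 Proofs for Section 3

**Proof of Theorem 3.1.** For (a), apply Lemma S1 with $K=1$ and $e=\sum_a\mathbb E\{|\hat C_a-C_a(h_0,q_0)|\mid L\}$. Then $\mathbb Ee\lesssim\epsilon_h+\epsilon_q$ and $b\le2\epsilon_h\epsilon_q$. The regret is also at most $2$.

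For (b), let $\epsilon=\max(\epsilon_h,\epsilon_q)>0$ and $\gamma=\min(1,R\epsilon/200)$. Let $U,W,Z$ be constant, and let $\bar X$ be uniform on

$$u_1=(1,-2)/R,\qquad u_2=(1,2)/3,\qquad u_3=(1,0).$$

Let $A$ and $\zeta$ be independent fair signs, so that $q_0=2$, and set $L=X=\zeta\bar X$. Put $Y(-1)=0$. Let $\zeta Y(1)$ equal $\gamma$ at $u_1$ and $1$ at $u_2$. The bridge estimates are exact except at $u_3$, where we distinguish two cases.

- If $\epsilon=\epsilon_h$, set $Y(1)=0$ and $\hat h_1=\zeta\epsilon/16$. Then $\zeta\hat C_1=\pm\epsilon/16$ with equal probabilities.
- Otherwise, let $\zeta Y(1)$ be uniform on $\{1/8,3/8\}$ and set $\hat q_1=2+\epsilon$. Then $\zeta\hat C_1$ equals $1/4$, $1/2+\epsilon/8$ or $-\epsilon/8$, with probabilities $1/2,1/4,1/4$.

In both cases, at $u_3$ the mean of $(\zeta\hat C_1)^+$ is at most $9/32$ and the mean of $(\zeta\hat C_1)^-$ is $\epsilon/32$. The true weight $\zeta C_1(h_0,q_0)$ is always nonnegative, so $\mathcal E\{(R,0)\}=0$.

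Suppose $\beta^\top u_1>0$ and $\beta^\top u_2>0$, and put $v=(1,-1)$. Then $v^\top\beta>0$ and $\beta^\top u_2<\tfrac23\beta^\top u_3$. The values of $v^\top u_i$ are $3/R$, $-1/3$ and $1$. Every subgradient $g$ of the population loss in (3) at $\beta$ therefore satisfies

$$3v^\top g\ge\begin{cases}1/3-9/32-3\gamma/R,&\beta^\top u_3\le1,\\ \epsilon/32-3\gamma/R,&\beta^\top u_3>1.\end{cases}$$

Since $3\gamma/R\le0.015\epsilon$, both bounds are positive. They stay positive if each cell probability is changed by at most 1% of its value. There are boundedly many cells, each of constant probability, so for $n\ge C_0$ the empirical frequencies are this close with probability at least $1/2$.

The penalty contributes $2\rho v^\top\beta>0$. On this event, no such $\beta$ minimizes (3) for any $\rho$. One of the four points $\pm u_1,\pm u_2$ is then misclassified, and $\operatorname{Reg}(\hat\beta)\ge\gamma/6$. ∎

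**Proof of Proposition 3.1.** Put $\epsilon=n^{-\alpha}$ and $\rho=n^{-3/5}$. The hinge risk with true weights is

$$H(b,c)=\frac12\int_0^1(1-c-bl)^+dl+\frac16\int_0^1(1+c-bl)^+dl.$$

If $b<1+|c|$, then $H\ge1/12$. Otherwise $H=g(c)/(12b)$, where

$$g(c)=3\{(1-c)^+\}^2+\{(1+c)^+\}^2.$$

The convex function $g$ has the unique minimum $g(1/2)=3$. Taking $(b,c)=(\rho^{-1/3},1/2)$ gives $\mathbb A(\rho)=O(n^{-1/5})$. Also $(n\rho)^{-1/2}=n^{-1/5}$, which proves the claim about (5).

The estimated weights are $\hat C_1=Y(1)$ and $\hat C_{-1}=A\epsilon$. Their risk is

$$\hat H=H+\tfrac\epsilon2\,\mathbb E\{2+(|bL+c|-1)^+\},$$

so that

$$H+\epsilon|b|/4\le\hat H\le H+\epsilon(|b|/4+|c|/2+1).$$

Apply (7) at $(b,c)=(\epsilon^{-1/2},1/2)$. Because $\alpha<2/5$, both $\rho/\epsilon$ and $1/(n\rho)$ are $o(\sqrt\epsilon)$. Hence $\mathbb E\hat H(\hat b,\hat c)\le\{1/2+o(1)\}\sqrt\epsilon$. By convexity, the same holds for an average of fits over folds.

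On the other hand, when $b\ge1+|c|$ and $u=b\sqrt\epsilon$,

$$\hat H/\sqrt\epsilon\ge g(c)/(12u)+u/4\ge1/2,$$

and otherwise $\hat H/\sqrt\epsilon\ge1/(12\sqrt\epsilon)$. So $\hat H(\hat b,\hat c)/\sqrt\epsilon\to1/2$ in probability. This forces $\hat b\sqrt\epsilon\to1$ and $\hat c\to1/2$. With probability tending to one, the rule errs exactly on $[-\hat c/\hat b,0)$ and has regret $\hat c/(6\hat b)$. ∎

### S3 Proof of Theorem 4.1

Assume $\epsilon_h>0$, since otherwise there is nothing to prove. Put

$$\delta=\max\{\epsilon_q,\min(1,\kappa)\}/5\in[\theta/10,\,1/5],\qquad\gamma=\min\{1,\epsilon_h\sqrt{R/(2\delta)}\}.$$

**Step 1: Covariates and outcomes.** We place points of unequal leverage in the plane, as Long and Servedio (2010) do:

$$x_1=\frac{(1,2)}R,\quad x_2=\frac{(1,-2)}R,\quad x_3=\frac{(1,0)}R,\quad x_4=\frac{(2,0)}R,\quad x_5=(1,0).$$

Let $v=(R,-R)$. Draw $(\bar X,U)$ with probabilities proportional to the first two rows below, whose total is $m\in[10,12]$.

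| $\bar X$ | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $-x_3$ | $x_5$ | $-x_5$ |
|---|---|---|---|---|---|---|---|
| $U=1$ | $4+\delta$ | $\delta/4$ | $2+\delta/4$ | $1$ | $0$ | $10\delta/R$ | $10\delta/R$ |
| $U=-1$ | $0$ | $0$ | $0$ | $1$ | $2$ | $0$ | $0$ |
| $v^\top\bar X$ | $-1$ | $3$ | $1$ | $2$ | $-1$ | $R$ | $-R$ |

Let $\zeta,\xi$ be independent fair signs, and let $F=\mathbb I(\bar X=\pm x_5)$. Set

$$X=\zeta\bar X,\quad L=(X,\xi,\zeta F),\quad W=\xi U,\quad Y(-1)=0,\quad Y(1)=\gamma\zeta(1-F).$$

Both $U$ and $\zeta$ are functions of $(W,L)$. In particular, $\zeta=\pm U$ at $X=\pm x_3$. Thus $h_{0,a}=Y(a)$ is an outcome bridge, and we may define $\hat h_1=\gamma\zeta$ and $\hat h_{-1}=0$. The squared error is $\gamma^2\Pr(F=1)\le2\gamma^2\delta/R\le\epsilon_h^2$.

The true weights are $C_a(h_0,q_0)=Y(a)$. At $\pm x_1,\pm x_2,\pm x_4$, the outcome $Y(1)$ has the sign of the first coordinate of $X$. At $\pm x_3$, its conditional mean has that sign, because $2+\delta/4>2$. At $\pm x_5$, all true weights vanish. The vector $(R,0)$ gives scores $\pm1$ at $\pm x_1,\pm x_2,\pm x_3$ and $\pm2$ at $\pm x_4$. By (4), $\mathcal E_R=0$.

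**Step 2: Treatment.** If $\delta=\epsilon_q/5$, set $Z=W$ and draw $A$ given $U$ alone, with

$$\Pr(A=1\mid U=1)=1/2,\qquad\Pr(A=1\mid U=-1)=(1+\delta)/2.$$

Then $q_{0,a}=1/\Pr(A=a\mid U)>0$ is a function of $(Z,L)$. Take $\hat q=2$, so that $|\hat q-q_0|\le2\delta/(1-\delta)\le\epsilon_q$.

Otherwise, draw $(A,Z)$ given $U$ alone as follows, and take $\hat q=q_0$.

| $(A,Z)$ | $(1,0)$ | $(1,1)$ | $(-1,0)$ | $(-1,1)$ |
|---|---|---|---|---|
| $U=1$ | $1/2$ | $0$ | $1/2$ | $0$ |
| $U=-1$ | $(1+\delta)/2$ | $\delta$ | $(1-4\delta)/2$ | $\delta/2$ |
| $q_0$ | $2$ | $-1$ | $2$ | $8$ |

Here (1) holds, and $\mathbb E(q_{0,a}^-)\le3\delta/2\le\kappa$.

In both designs, given $(A,L)$, either $U,W,Z$ are all constant, or they are binary with invertible pairwise probability matrices. So the completeness conditions hold. Given $L$, the proxy $W$ is a relabeling of $U$, and the rest of Assumption 1 follows. The instance belongs to $\mathcal P$.

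Let $J=(A,W,Z)$. Its law given $(\bar X,U,\zeta)$ depends only on $U$; call it $M_U$. Since $\xi$ is a fair sign, in both designs

$$M_{-1}\ge(1+\delta)M_1\ \text{ on }\{A=1\},\qquad M_{-1}\ge(1-4\delta)M_1\ \text{ on }\{A=-1\}.\tag{8}$$

The nonzero values of $M_1$ equal $1/4$, and those of $M_{-1}$ are at least $\delta/4$. The vector $T$ is in one-to-one correspondence with $(J,\zeta,Y)$.

**Step 3: A population inequality for every convex loss.** Call $\beta$ *good* if $\beta^\top x_1>0$ and $\beta^\top x_2>0$. Since $v=R^2(x_1+3x_2)/4$, a good $\beta$ has $v^\top\beta>0$. Since $x_4=x_1+x_2=2x_3$ and $R\ge3$, it also has

$$-\beta^\top x_5<-\beta^\top x_3<0<\beta^\top x_i<\beta^\top x_4<\beta^\top x_5,\qquad i=1,2,3.\tag{9}$$

Fix a good $\beta$ and any subgradients $s(x,t)\in\partial\ell(\beta^\top x;t)$. Fix also $s^0(t)\in\partial\ell(0;t)$, not depending on $\beta$. For a value $t=(j,\zeta,y)$ of positive probability, put

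$$f_t(\bar x)=\zeta s(\zeta\bar x,t),\qquad f^0_t=\zeta s^0(t).$$

By convexity, $f_t$ is nondecreasing along (9), with $f_t^0$ in the position of $0$. Let $\omega_t$ be the maximum minus the minimum of $f_t$ over the values of $\bar X$ that occur with $T=t$. We claim that

$$\mathbb E\{v^\top\bar X\,f_t(\bar X)\,\mathbb I(T=t)\}\ge\delta\omega_t/96.\tag{10}$$

Multiply the left side by $2m$ and drop the subscript $t$. If $t$ can occur with $F=0$, those points contribute

$$\begin{aligned}&M_1(j)\{-(4+\delta)f(x_1)+\tfrac{3\delta}4f(x_2)+(2+\tfrac\delta4)f(x_3)+2f(x_4)\}+2M_{-1}(j)\{f(x_4)-f(-x_3)\}\\&\qquad\ge\{2M_{-1}(j)-(2+\delta)M_1(j)\}\{f(x_4)-f(-x_3)\}.\end{aligned}\tag{11}$$

The inequality uses $f(x_1)\le f(x_4)$ and $f(x_2),f(x_3)\ge f(-x_3)$. If $t$ can occur with $F=1$, then $M_1(j)=1/4$ and those points contribute

$$10\delta M_1(j)\{f(x_5)-f(-x_5)\}.\tag{12}$$

There are three cases.

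- *The value $t$ occurs only with $F=1$.* Then (12) equals $10\delta\omega_t/4$.
- *It occurs only with $F=0$.* Then $A=1$ or $M_1(j)=0$. By (8) and the bounds following it, (11) is at least $\delta\omega_t/4$.
- *It occurs with both.* Then $A=-1$ and $\omega_t=f(x_5)-f(-x_5)$. By (8), (11) is at least $-9\delta\omega_t/4$. Adding (12) gives at least $\delta\omega_t/4$.

Since $2m\le24$, this proves (10).

The left side of (11) and the expression (12) vanish for constant $f$, so

$$\mathbb E(v^\top\bar X\mid T)=0.\tag{13}$$

Moreover, each $t$ occurs with both a positive and a negative value of $\beta^\top\bar X$. Hence $|f_T(\bar X)-f_T^0|\le\omega_T$ almost surely.

**Step 4: The sample.** Let $\mu$ be the law of $(\bar X,T)$ and $\hat\mu$ its empirical law. The law $\mu$ has boundedly many atoms, and its smallest mass $\mu_{\min}$ is at least an absolute constant times $\delta/R$. Consider the event

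$$\Omega=\{\|\hat\mu-\mu\|_1\le\delta/(96R)\}\cap\{\mathbb P_n(v^\top\bar Xf_T^0)\ge0\},$$

which does not involve $\beta$ or $\rho$.

The first condition fails with probability $O\{R/(\delta\sqrt n)\}$, by Markov's inequality. For the second, $v^\top\bar Xf_T^0$ has mean zero by (13). Its absolute value is at most $\mu_{\min}^{-1/2}$ times its standard deviation, whatever the loss. If it is identically zero, the condition holds surely. Otherwise the Berry–Esseen theorem shows that it holds with probability at least $1/2-(n\mu_{\min})^{-1/2}$. Thus $\Pr(\Omega)\ge1/4$ for $n\ge C_0R^2/\theta^2$.

Suppose $\Omega$ occurs and the minimizer $\hat\beta$ of (6) is good for some $\rho>0$. Choose subgradients $s$ that satisfy its optimality condition, and take the inner product with $v$:

$$0=\mathbb P_n[v^\top\bar X\{f_T(\bar X)-f_T^0\}]+\mathbb P_n(v^\top\bar Xf_T^0)+2\rho\,v^\top\hat\beta.$$

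By (10), (13) and $|v^\top\bar X|\le R$, the first term is at least

$$\sum_t\omega_t\left(\delta/96-R\|\hat\mu-\mu\|_1\right)\ge0.$$

The second term is nonnegative and the third is positive, a contradiction.

So on $\Omega$, the minimizer is not good for any $\rho$, and one of $\pm x_1,\pm x_2$ is misclassified. Each of these points has probability at least $\delta/(8m)$ and $|\tau|=\gamma$. Therefore

$$\operatorname{Reg}(\hat\beta)\ge\gamma\delta/96\ge\min(\theta,\epsilon_h\sqrt{\theta R})/960.\qquad∎$$

### S4 Proof of Theorem 4.2

We verify the condition of Lemma S1 for each pair $(\tilde h,\tilde q)$. Use the notation of Lemma S2, and put

$$k=\sigma a\tilde h_a,\qquad\tilde C=\sigma aC_a(\tilde h,\tilde q),\qquad\Delta_h=|\hat h_a-h_{0,a}|,\qquad\Delta=\Delta_h+|\hat q_a-q_{0,a}|.$$

When $\tilde h=S_\lambda\hat h$ with $\lambda>0$,

$$|k-h|\le\lambda+\Delta_h,\qquad k^-\le h^-+(\Delta_h-\lambda)^+\le h^-+\Delta_h^2/\lambda.\tag{14}$$

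We also use $|\hat q_a^+-q_{0,a}|\le|\hat q_a-q_{0,a}|+q_{0,a}^-$. The right side has $L^1$ norm $\lesssim\theta$ and $L^2$ norm $\lesssim\sqrt\theta$.

*First pair.* Here $\tilde C=k$. By (14) and Lemma S2, Lemma S1 applies with $K\lesssim1$, $\mathbb Ee\lesssim\epsilon_h^2/\lambda$ and $b\lesssim\lambda+\epsilon_h$. Substitute $\lambda=\epsilon_h\sqrt R$. If $\epsilon_h=0$, take $e=b=0$.

*Second pair.* Here $\tilde C^-\le By^-$. So $K\lesssim1$, $e=0$ and $b\lesssim\theta$.

*Third pair.* We claim that

$$\tilde C^-\lesssim C^-+y^-+h^-+D^-+\Delta^2/\lambda.\tag{15}$$

If $A\ne a$ or $\hat q_a\le1$, then $\tilde C$ is a convex combination of $k$ and $y$, and (14) suffices. So assume $A=a$ and $\hat q_a>1$. Then

$$\tilde C=\hat q_ay-(\hat q_a-1)k=C+(\hat q_a-1)(h-k)+(\hat q_a-q_{0,a})(y-h).\tag{16}$$

If $k\le0$, then $\tilde C^-\le By^-$. If $\Delta>\lambda/(4B^2)$, then $|\tilde C-C|\le2B(\lambda+\Delta)\lesssim\Delta^2/\lambda$.

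In the remaining case, $k>0$ and $\Delta\le\lambda/(4B^2)$, so $0<k=\sigma a\hat h_a-\lambda\le h-\lambda/2$. There are two possibilities.

- If $\hat q_a-1\le1/B$, then $(\hat q_a-1)k\le\hat q_a(1-\pi)h$, and so $\tilde C\ge\hat q_aD$.
- If $\hat q_a-1>1/B$, then (16) gives $\tilde C-C\ge\lambda/(2B)-2B\Delta\ge0$.

This proves (15). By Lemma S2, Lemma S1 applies with $K\lesssim1$ and $\mathbb Ee\lesssim(\epsilon_h+\epsilon_q)^2/\lambda$. By (14) and the Cauchy–Schwarz inequality, $b\lesssim\lambda\theta+\epsilon_h\sqrt\theta$. The stated $\lambda$ gives $b+R\,\mathbb Ee\lesssim(\epsilon_h+\epsilon_q)\sqrt{\theta R}$. ∎

### S5 Proofs for Section 5

**Proof of Proposition 5.1.** By (2), the expected objective is within $2\epsilon_h\epsilon_q$ of $\mathbb E\{\tau\operatorname{clip}(\beta^\top X)\}$ for every $\beta$. Symmetrization and contraction bound the expected supremum of the empirical minus the expected objective by a constant times $R/\sqrt n$ (Shalev-Shwartz and Ben-David, 2014, Chapter 26). The upper bound follows because the first term of (4) lies between $\operatorname{Reg}$ and $\mathcal E$.

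For the lower bound, put $\gamma=\epsilon_h/2$ and $\delta=\epsilon_q/4$. Let $X=(1,0)$ and $L=(X,\xi)$, with $\xi$ uniform on $\{1,\dots,n^2\}$. Let $U$ be an independent fair sign. For signs $\sigma,\eta_1,\dots,\eta_{n^2}$, set

$$W=Z=\eta_\xi U,\qquad\Pr(A=1\mid U,L)=(1+\delta U)/2,\qquad Y(-1)=0.$$

Let $Y(1)\in\{-1,1\}$ have mean $\sigma\gamma(\delta-U)$ given $(U,L,A)$. Then $h_{0,1}=\sigma\gamma(\delta-U)$, $q_{0,a}=2/(1+a\delta U)$ and $\tau=\sigma\gamma\delta$. Take $\hat h=0$ and $\hat q=2$. Since $\mathcal E\{(\sigma,0)\}=0$, each such instance belongs to $\mathcal P$.

Draw all the signs independently and uniformly. With probability at least $1/2$, the sampled values of $\xi$ are distinct. On this event, the sampled values of $W$ are independent fair signs, independent of all the $(A_i,Y_i)$. The law of $(A,Y)$ does not depend on $\sigma$, because $\mathbb E(U\mid A=1)=\delta$. So the data are then independent of $\sigma$.

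The regrets of any rule under $\sigma=1$ and $\sigma=-1$ sum to $\gamma\delta$ and do not depend on $\eta$. The average regret is thus at least $\gamma\delta/4=\epsilon_h\epsilon_q/32$. ∎

**Proof of Proposition 5.2.** Put $\eta_a=\mathbb I(A=a)(\hat q_a-q_{0,a})$, so that $|\eta_a|\le\epsilon_q\le1$. By (1) and Assumption 1(a),

$$\mathbb E\{G_\sigma(h)\mid L\}=\sum_a\mathbb E\left[(1+\eta_a)\{\sigma aY(a)\}^-+(\epsilon_q-\eta_a)(\sigma ah_a)^-\mid L\right].$$

Let $N'_\sigma=\mathbb E\{G_\sigma(h_0)\mid L\}$. This display and Lemma S2 give

$$0\le N'_\sigma\le4BN_\sigma,\qquad\mathbb E\left|\mathbb E\{G_\sigma(\hat h)\mid L\}-N'_\sigma\right|\le4\epsilon_h\epsilon_q.$$

Also $G_{-1}(h_0)-G_1(h_0)=\sum_aa\{C_a(h_0,\hat q)+\epsilon_qC_a(h_0,0)\}$. By (2), $N'_{-1}-N'_1=(1+\epsilon_q)\tau$.

The function $H'(\beta)=\mathbb E\{N'_{-1}\phi(\beta^\top X)+N'_1\phi(-\beta^\top X)\}$ is therefore convex. By (4), its excess over the pointwise minimum lies between $\operatorname{Reg}(\beta)$ and $4B\mathcal E(\beta)$. Moreover, $\mathbb E(g_i\mid\beta_i)$ is within $8\epsilon_h\epsilon_q$ of a subgradient of $H'$ at $\beta_i$.

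Projection does not increase the distance to $\beta^\circ$. Expanding $\|\beta_{i+1}-\beta^\circ\|^2$ and summing gives

$$\sum_{i=1}^ng_i^\top(\beta_i-\beta^\circ)\le\frac{R\sqrt n}2+\frac R{2\sqrt n}\sum_{i=1}^n\|g_i\|^2\lesssim R\sqrt n.$$

Taking expectations and using convexity,

$$\mathbb EH'(\bar\beta)-H'(\beta^\circ)\lesssim R(n^{-1/2}+\epsilon_h\epsilon_q).\qquad∎$$

## References

Athey, S. and Wager, S. (2021). Policy learning with observational data. *Econometrica* 89, 133–161.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Ben-David, S., Loker, D., Srebro, N. and Sridharan, K. (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*.

Bennett, A. and Kallus, N. (2020). Efficient policy learning from surrogate-loss classification reductions. *ICML*.

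Cui, Y., Pu, H., Shi, X., Miao, W. and Tchetgen Tchetgen, E. (2024). Semiparametric proximal causal inference. *JASA* 119.

Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Dudík, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Annals of Statistics* 51.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kitagawa, T., Sakaguchi, S. and Tetenov, A. (2021). Constrained classification and policy learning. arXiv:2106.12886.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 287–304.

Long, Z. and Zhang, X. (2026). Proximal individualized functional treatment regimes. arXiv:2608.07832.

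Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Natarajan, N., Dhillon, I. S., Ravikumar, P. and Tewari, A. (2013). Learning with noisy labels. *NeurIPS*.

Qi, Z., Miao, R. and Zhang, X. (2024). Proximal learning for individualized treatment regimes under unmeasured confounding. *JASA* 119. Statements and numbering follow arXiv:2105.01187.

Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning*. Cambridge University Press.

Shen, T. and Cui, Y. (2023). Optimal treatment regimes for proximal causal learning. *NeurIPS*.

Zhang, B., Tsiatis, A. A., Davidian, M., Zhang, M. and Laber, E. (2012). Estimating optimal treatment regimes from a classification perspective. *Stat* 1, 103–114.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *JASA* 107, 1106–1118.

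Zhao, Y.-Q., Laber, E. B., Ning, Y., Saha, S. and Sands, B. E. (2019). Efficient augmentation and relaxation learning for individualized treatment rules using observational data. *JMLR* 20.

Zhou, X., Mayer-Hamblett, N., Khan, U. and Kosorok, M. R. (2017). Residual weighted learning for estimating individualized treatment rules. *JASA* 112, 169–187.
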